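# The Exact Price of Bounded Memory in Dynamic Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items arrive one by one, and each must be given at once to one of $n$ additive agents. Values are drawn i.i.d. from an unknown atomless distribution on $[0,1]$ and are never revealed. The algorithm keeps at most $m$ past items per agent and learns only how the fresh item ranks among them. For every fixed $n\ge2$ and $m\ge1$, we determine the best fraction $\rho_{n,m}$ of the optimal welfare that can be guaranteed as the number of items grows. It is the principal eigenvalue of an explicit nonlinear integral equation. Our algorithm is envy-free and $(\rho_{n,m}-\varepsilon)$-welfare-maximizing with high probability. No algorithm guarantees $\rho_{n,m}+\varepsilon$, even if it knows the distribution and ignores fairness. For each $m$, the worst case over $n$ is the limit $n\to\infty$, which is described by a delay equation extending that of Hill and Kertz.

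## 1 Introduction

A food bank that routes donations to charities rarely knows what a donation is worth to each of them. It can ask a charity whether today's delivery is better than an earlier one, but only about the few deliveries that the charity remembers. How much welfare does this limited recall cost?

Benadè, Halpern and Psomas [BHP22] introduced this problem and studied its two extremes under i.i.d. values. With unbounded memory they obtain envy-freeness and a $1-\varepsilon$ fraction of the optimal welfare (their Theorem 5). With one remembered item per agent they obtain envy-freeness and a $(1-1/e)^2-\varepsilon$ fraction, and they rule out fractions above $0.999$ (their Theorems 9 and 8). We find the optimal fraction for every memory size and every number of agents.

### 1.1 Our contribution

Let $N=nm$. We define $\rho_{n,m}$ as the unique $\rho$ for which

$$\rho\,x(t)^{n-1}=\frac1n\int_t^{t+n}\prod_{j=1}^{n-1}x(u-j)\,du\qquad(0\le t\le N)\tag{1}$$

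has a positive continuous solution on $[0,N]$. Here $x$ is extended by $x(0)$ to the left of $0$ and by zero to the right of $N$.

Our main result (Theorems 3 and 6) is that **in the i.i.d. model, $\rho_{n,m}$ is exactly the best long-run welfare guarantee with memory $m$, and it is compatible with envy-freeness.** The solution $x$ tells the algorithm which items to remember. The harder direction is the impossibility. There we construct a value profile for which the thresholds read off from $x$ are globally optimal, so that the two bounds meet at every finite $n$ and $m$.

Section 5 evaluates the ratio. It identifies the best guarantee that holds for all $n$, and gives explicit bounds. For example, three items per agent guarantee more than $0.9$ of the optimum and ten guarantee more than $0.99$, for any $n$. In general, $\Theta(\varepsilon^{-1/2})$ items per agent are necessary and sufficient for the $1-\varepsilon$ guarantee that [BHP22] obtain with unbounded memory. Section 6 gives an agent-by-agent guarantee for independent, non-identical agents.

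### 1.2 Related work

Online fair division with observed values is studied in [BKPP18, ZP20]. The covariance argument for envy-freeness goes back to [DGK+14], and allocation by quantiles to [KPW16]. We use the method of [BHP22] to find a reference item with a prescribed quantile.

A single step of our problem is an auction with $m+1$ possible bids. Blumrosen, Nisan and Segal [BNS07] describe the optimal such auction for known distributions when there are two bidders or two bids. They also show that the additive loss has order $1/m^2$, a rate found earlier in a rationing model by Wilson [Wil89]. Kos [Kos12] characterizes optimal auctions for any number of identically distributed bidders. The idea of interleaving the agents' thresholds comes from this literature. Lemma 4 is a self-contained proof of the form we need. What is new here is the exact worst case over distributions, and a distribution-free rule attaining it.

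For one non-adaptive test per agent and $n\to\infty$, Hoefer and Schewior [HS23] show that the one-step ratio is the i.i.d. prophet constant $0.745$ [HK82, Ker86, CFH+17]. Their better ratio for adaptive tests requires choosing thresholds after hearing answers about the fresh item, which a one-item memory does not permit. We borrow from [CFH+17] the idea of randomizing thresholds so that the density of the selected quantile is proportional to that of the maximum.

## 2 Preliminaries

Fix $n\ge2$ and $m\ge1$. Agent $i$'s value for each item is drawn from an atomless distribution on $[0,1]$ with CDF $F_i$, independently across agents and items. We write this value as $\varphi_i(Q_i)$, where $\varphi_i=F_i^{-1}$ and the *quantile* $Q_i$ is uniform on $[0,1]$. In the *i.i.d. model* all $\varphi_i$ equal one function $\varphi$, and the expected maximum value of an item is
$$\mathrm{OPT}(\varphi)=\int_0^1\varphi(q)\,nq^{n-1}\,dq .$$

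An algorithm with *memory $m$* holds at most $m$ past items for each agent. It learns the rank of the fresh item within each agent's stored set and allocates the item irrevocably. It may then store the item, evicting others. As in [BHP22], the restriction concerns reference items and not counters.

Let $A_i^T$ be agent $i$'s bundle after $T$ items, and let $v_i$ be her additive valuation. The allocation is *envy-free* if $v_i(A_i^T)\ge v_i(A_j^T)$ for all $i,j$. It is *$c$-welfare-maximizing* if $\sum_iv_i(A_i^T)$ is at least $c$ times the largest welfare of any allocation of the same items. A property holds *eventually* if, almost surely, it holds for all large $T$. It then also holds with high probability, meaning with probability tending to one as $T\to\infty$.

## 3 An Ideal Quantile-Based Rule

We first design a rule that can use exact quantile thresholds. Write $\mathcal Tx(t)$ for the right side of (1).

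**Lemma 1.** *Equation (1) has a solution with $\rho>0$ in which $x$ is Lipschitz, log-concave and strictly decreasing on $[0,N]$, with $x(0)=1$ and $\xi:=x(N)>0$. Moreover, for continuous $f\ge0$ on $[0,N]$:*

1. *if $f\not\equiv0$ and $\mathcal Tf\ge\beta f^{n-1}$, then $\rho\ge\beta$;*
2. *if $f>0$ and $\mathcal Tf\le\beta f^{n-1}$, then $\rho\le\beta$.*

*In particular, $\rho=\rho_{n,m}$ is unique.*

Omitted proofs are in the appendix. Fix this solution, and let $\Pi(u)=\prod_{j=1}^{n-1}x(u-j)$.

A *ladder* is a sequence $1\ge z_1\ge\dots\ge z_N\ge0$. We pad it with $z_l=1$ for $l\le0$ and $z_l=0$ for $l>N$. Index $l$ is owned by agent $l \bmod n$, so each agent owns $m$ of the $N$ thresholds. The *ladder rule* scans $l=1,2,\dots$ and gives the item to the first owner whose quantile is at least $z_l$.

For $1\le l\le N+n$, call $[z_l,z_{l-n})$ *cell $l$*. The cells of each agent partition $[0,1)$. An agent whose quantile lies in her cell $l$ wins with probability
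$$\Pi_l=z_{l-1}z_{l-2}\cdots z_{l-n+1}.$$
Hence the winner's quantile has density $h_z(q)=\sum_l\Pi_l\,\mathbb I[z_l\le q<z_{l-n}]$. In the i.i.d. model her expected value is
$$W_\varphi(z)=\sum_{l=1}^{N+n}\Pi_l\int_{z_l}^{z_{l-n}}\varphi .$$

The *ideal rule* labels the agents in uniformly random order, draws $U$ uniformly from $[0,1)$, and uses the ladder $x^U$ given by $x^U_l=x(l-U)$. Let $a_{ij}$ be the expectation of $\varphi_i(Q_i)\,\mathbb I[j\text{ wins}]$ under this rule.

**Lemma 2.** *Under the ideal rule, the winner's quantile has density $h(q)=\rho n\max(q,\xi)^{n-1}$. For all $i\ne j$,*
$$a_{ii}>a_{ij}\qquad\text{and}\qquad a_{ii}\ge\rho\int_0^1\varphi_i(q)\,q^{n-1}dq .$$

*Proof.* Averaging $h_{x^U}$ over $U$ gives
$$h(q)=\int_0^{N+n}\Pi(u)\,\mathbb I[x(u)\le q<x(u-n)]\,du .$$
For $q=x(t)$ with $t\in(0,N]$, the indicator selects $u\in[t,t+n)$. For $q<\xi$ it selects $u\in(N,N+n]$. The formula for $h$ now follows from (1).

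By symmetry, given $Q_i=q$, agent $i$ wins with probability $h(q)/n$ and the others share the remaining probability equally. Thus $a_{ii}=\frac1n\int\varphi_ih$, which gives the second inequality. Since $\int h=1$,
$$(n-1)(a_{ii}-a_{ij})=\int\varphi_i(h-1)=\frac12\iint(\varphi_i(q)-\varphi_i(q'))(h(q)-h(q'))\,dq\,dq'.$$
This is positive because $\varphi_i$ is strictly increasing and $h$ is nondecreasing and not constant. ∎

## 4 Bounded Memory in the I.I.D. Model

### 4.1 No algorithm beats $\rho_{n,m}$

**Theorem 3.** *For all $n\ge2$, $m\ge1$ and $\varepsilon>0$, there is an atomless distribution on $[0,1]$ for which every algorithm with memory $m$ eventually fails to be $(\rho_{n,m}+\varepsilon)$-welfare-maximizing in the i.i.d. model. This holds even if the algorithm knows the distribution and all past values, and may redistribute its $nm$ memory slots among the agents between steps.*

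The first step reduces arbitrary memories to ladders.

**Lemma 4.** *Let $\varphi\ge0$ be bounded and nondecreasing. Give each agent a partition of $[0,1]$ into intervals, with at most $N$ cut points in total. Any rule that sees only which interval contains each agent's quantile has expected welfare at most $\max_zW_\varphi(z)$, where the maximum is over ladders.*

The hard distribution will have a rare and very large value. In the limit, this acts as one unit of extra value located at quantile $1$, and the objective becomes
$$\Psi(z)=W_\varphi(z)+\sum_{l=1}^n\Pi_l .$$
The next lemma is the core of the paper.

**Lemma 5.** *There is a bounded nondecreasing $\varphi\ge0$ such that $\max_z\Psi(z)=\rho\,(\mathrm{OPT}(\varphi)+n)$.*

To prove it, we choose $\varphi$ so that the ladders $x^U$ all satisfy the first-order conditions for maximizing $\Psi$. We then slide this family against a maximizer to show that its members are globally optimal. This is modeled on the principle, familiar from Aubry–Mather theory, that an ordered continuum of stationary configurations consists of optimizers.

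*Proof of Theorem 3.* Take $\varphi$ from Lemma 5 and set
$$\varphi_\delta(q)=\varphi(q)+\delta^{-1}\,\mathbb I[q\ge1-\delta]+\delta q .$$
This function is bounded and strictly increasing. After scaling, it defines an atomless distribution on $[0,1]$.

Each $q<1$ lies in exactly $n$ cells, and $\Pi_l$ is nonincreasing in $l$. So $h_z\le\sum_{l=1}^n\Pi_l$, and $W_{\varphi_\delta}(z)\le\Psi(z)+\delta$ for every ladder. Also $\mathrm{OPT}(\varphi_\delta)\to\mathrm{OPT}(\varphi)+n$ as $\delta\to0$. For small $\delta$ we therefore have
$$\max_zW_{\varphi_\delta}(z)\le(\rho+\varepsilon/2)\,\mathrm{OPT}(\varphi_\delta).$$

Condition on everything that happens before an item arrives. The stored items then define fixed partitions with at most $N$ cut points in total. By Lemma 4, the item contributes at most $(\rho+\varepsilon/2)\mathrm{OPT}(\varphi_\delta)$ in conditional expectation. By Azuma's inequality and the Borel–Cantelli lemma, the upper limit of the welfare per item almost surely obeys the same bound. The optimal welfare per item tends to $\mathrm{OPT}(\varphi_\delta)$ almost surely. ∎

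### 4.2 An envy-free algorithm attaining $\rho_{n,m}$

**Theorem 6.** *Let $n\ge2$ and $m\ge1$. In the i.i.d. model, for every atomless distribution on $[0,1]$ and every $\varepsilon>0$, Algorithm 1 uses memory $m$ and is eventually envy-free and $(\rho_{n,m}-\varepsilon)$-welfare-maximizing.*

> **Algorithm 1.** For each epoch $r=1,2,\dots$:
>
> 1. Draw a new labeling of the agents and a new $U$. For $l=1,\dots,N$, give the owner of $l$ an empty, unlocked slot with target $x(l-U)$.
> 2. *Sampling phase.* Run $r^2$ trials of $1+r^3$ items each, giving these items to one fixed agent. Every unlocked slot stores the first item of the trial. It estimates that item's quantile by the fraction of the next $r^3$ items that its owner ranks lower. It locks if the estimate is within $2/r$ of its target.
> 3. *Ranking phase.* For each of the next $r^6$ items, find the first $l\le N$ whose owner prefers the fresh item to the one in slot $l$, and give the item to her. If there is no such $l$, give it to the owner of index $N+1$.

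**Lemma 7.** *Under Algorithm 1, $v_i(A_j^T)/T\to a_{ij}$ almost surely for all $i,j$. This holds whether or not the agents' distributions are identical.*

*Proof of Theorem 6.* Each agent owns $m$ slots. By Lemmas 2 and 7, $(v_i(A_i^T)-v_i(A_j^T))/T$ has a positive limit for $i\ne j$. The welfare per item tends to $\sum_ia_{ii}\ge\rho\,\mathrm{OPT}(\varphi)$, while the optimal welfare per item tends to $\mathrm{OPT}(\varphi)>0$. ∎

## 5 Evaluating the Ratio

The welfare guarantees of [BHP22] do not depend on $n$. We now identify the best guarantee of this kind. Consider continuous, nonincreasing, log-concave functions $g:[0,m]\to[0,1]$ with $g(0)=1$, extended by $1$ to the left. Let $\beta_m$ be the supremum of those $\beta$ for which some such $g$ satisfies

$$\beta\,g(\tau)\le\int_\tau^{\min(\tau+1,m)}\exp\Big(\int_{w-1}^w\log g\Big)dw\qquad(0\le\tau\le m).\tag{2}$$

**Theorem 8.** *For every $m\ge1$, we have $\inf_n\rho_{n,m}=\lim_{n\to\infty}\rho_{n,m}=\beta_m$. Moreover, some $g$ satisfies (2) with equality for $\beta=\beta_m$.*

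For $m=1$, equality in (2) gives $g'=g(\log g-1)+1-1/\beta$ wherever $g>0$. This is the Hill–Kertz equation, in agreement with [HS23].

**Theorem 9.** *Let $\delta=\pi/(2m)$ and $\eta=\pi/(4m+8)$. For all $n\ge2$ and $m\ge1$,*
$$\delta\cot\delta\ \le\ \rho_{n,m}\ \le\ \frac{\sin\eta}{\eta}.$$
*Consequently, in the i.i.d. model, memory $\Theta(\varepsilon^{-1/2})$ is necessary and sufficient for eventual envy-freeness together with a $1-\varepsilon$ fraction of the optimal welfare. The implied constants do not depend on $n$.*

**Example.** Take $n=2$ and $m=1$, and write $\omega=1/(2\rho)$. Differentiating (1) gives $x'(t)=\omega(x(t+1)-x(t-1))$. So for $t\in[0,1]$,
$$x(t)=\cos\omega t-B\sin\omega t,\qquad x(t+1)=1-\sin\omega t-B\cos\omega t .$$
Continuity at $1$ forces $B=(1-\cos\omega)/(1-\sin\omega)$. Equation (1) at $t=2$ becomes $\omega+\sin\omega-B(1-\cos\omega)=1$. The root $\omega\approx0.532$ yields a positive $x$, so $\rho_{2,1}\approx0.940$.

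## 6 The Non-I.I.D. Model

*Quantile maximization* gives each item to the agent with the largest quantile. It is the benchmark that the unbounded-memory algorithm of [BHP22] imitates.

**Theorem 10.** *Suppose values are independent, with arbitrary atomless distributions $F_1,\dots,F_n$ on $[0,1]$, and let $\varepsilon>0$. Eventually, Algorithm 1 is envy-free and gives every agent at least $\rho_{n,m}-\varepsilon$ times her utility under quantile maximization. No algorithm with memory $m$ guarantees a factor above $\rho_{n,m}$.*

*Proof.* Under quantile maximization, agent $i$'s utility per item tends almost surely to $\int\varphi_i(q)q^{n-1}dq>0$. Lemmas 2 and 7 give the guarantee. In the i.i.d. model, quantile maximization maximizes welfare, so a larger factor would contradict Theorem 3. ∎

## 7 Conclusion

For i.i.d. values, the worst-case long-run loss under bounded memory is exactly $1-\rho_{n,m}$. Neither envy-freeness nor ignorance of the distribution adds to it. Our results fix $n$ and $m$ and let $T$ grow, and we have not optimized the speed of convergence. We also leave open the optimal approximation to Pareto efficiency for non-identical agents at general $m$.

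## References

- [BHP22] G. Benadè, D. Halpern, A. Psomas. Dynamic fair division with partial information. NeurIPS 2022. Journal version: *Operations Research* 73(4), 2025. Theorem numbers and constants refer to the conference version.
- [BKPP18] G. Benadè, A. Kazachkov, A. Procaccia, A. Psomas. How to make envy vanish over time. EC 2018.
- [BNS07] L. Blumrosen, N. Nisan, I. Segal. Auctions with severely bounded communication. *JAIR* 28, 2007.
- [CFH+17] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, T. Vredeveld. Posted price mechanisms for a random stream of customers. EC 2017.
- [DGK+14] J. Dickerson, J. Goldman, J. Karp, A. Procaccia, T. Sandholm. The computational rise and fall of fairness. AAAI 2014.
- [HK82] T. Hill, R. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability* 10, 1982.
- [HS23] M. Hoefer, K. Schewior. Threshold testing and semi-online prophet inequalities. arXiv:2307.01776, 2023.
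- [Ker86] R. Kertz. Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *Journal of Multivariate Analysis* 19, 1986.
- [Kos12] N. Kos. Communication and efficiency in auctions. *Games and Economic Behavior* 75, 2012.
- [KPW16] D. Kurokawa, A. Procaccia, J. Wang. When can the maximin share guarantee be guaranteed? AAAI 2016.
- [Wil89] R. Wilson. Efficient and competitive rationing. *Econometrica* 57, 1989.
- [ZP20] D. Zeng, A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. EC 2020.

# Appendix

## A Proofs Missing from Section 3

### A.1 Proof of Lemma 1

Let $\mathcal K$ be the set of continuous, nonincreasing, log-concave $f$ on $[0,N]$ with $f(0)=1$ and $f(t)\ge(2n)^{-\lceil2t\rceil}$. For $f\in\mathcal K$, the integrand of $\mathcal Tf$ is nonincreasing and log-concave on $\mathbb R$, and equals $1$ for $u\le1$. Convolution with the indicator of an interval preserves log-concavity. So $\mathcal Tf$ is nonincreasing, log-concave and $(1/n)$-Lipschitz, and
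$$\frac1n\le\mathcal Tf(0)\le1,\qquad\mathcal Tf(t)\ge\frac{f(t-1/2)^{n-1}}{2n}.$$
The last bound keeps only $u\in[t,t+1/2]$ in the integral.

Therefore $f\mapsto(\mathcal Tf/\mathcal Tf(0))^{1/(n-1)}$ maps $\mathcal K$ continuously into a uniformly Lipschitz subset of $\mathcal K$. The set $\{\log f:f\in\mathcal K\}$ is closed, bounded and convex in $C[0,N]$. Schauder's theorem gives a fixed point $x$, which solves (1) with $\rho=\mathcal Tx(0)$.

Almost everywhere, the derivative of $n\rho\,x^{n-1}$ is $\Pi(t+n)-\Pi(t)$. Suppose $x$ is constant on a maximal interval $[a,b]\subseteq[0,N]$ with $a<b$. For $t\in(\max(a,b-1),b)$ we have $x(t+1)<x(t)$, so $\Pi(t+n)<x(t)^{n-1}\le\Pi(t)$. This contradicts constancy, and $x$ is strictly decreasing.

Finally, $\mathcal T$ is order-preserving and homogeneous of degree $n-1$. For part 1, scale $f$ so that $f\le x$ with equality at some point. At that point, $\beta f^{n-1}\le\mathcal Tf\le\mathcal Tx=\rho f^{n-1}$. Part 2 is symmetric. ∎

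## B Proofs Missing from Section 4

### B.1 Proof of Lemma 4

Extra cut points can only help, so assume there are exactly $N$. Let $\mu[a,b]$ be the mean of $\varphi$ on $[a,b]$, and let $Y_i$ be the mean on the interval containing $Q_i$. The best rule earns $\mathbb E\max_iY_i$.

To each interval $C=[a,b]$ attach an independent variable $B_C$. With probability $1-a/b$ it is *on* and equals $\mu[a,b]$, and otherwise it is $0$. For $y\ge0$, the product of $a/b$ over agent $i$'s intervals with mean above $y$ telescopes to $\Pr[Y_i\le y]$. Hence $\max_iY_i$ has the same law as $\max_CB_C$.

Suppose the multiset of all intervals contains $[a,d]$ and $[b,c]$ with $a<b<c<d$. Replace them by $[a,c]$ and $[b,d]$. Let $Z$ and $Z'$ be the maxima of the two old and the two new variables. A direct calculation gives
$$cd\,(\mathbb EZ'-\mathbb EZ)=\begin{cases}(c-b)(d-c)\,(\mu[c,d]-\mu[b,c])&\text{if }\mu[b,c]\ge\mu[a,d],\\ (b-a)(c-b)\,(\mu[b,c]-\mu[a,b])&\text{otherwise.}\end{cases}$$
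In both cases $\mathbb EZ'\ge\mathbb EZ$.

For either pair, both variables are off with probability $ab/(cd)$. Otherwise $Z$ lies between $\mu[a,c]$ and $\mu[b,d]$, whereas $Z'$ equals one of these two numbers. Let $\psi$ be convex and nondecreasing. Comparing $\psi$ with its chord between these two numbers gives $\mathbb E\psi(Z')\ge\mathbb E\psi(Z)$. Take $\psi(y)$ to be the expected maximum of $y$ and all the other variables. Then we see that the replacement does not decrease $\mathbb E\max_CB_C$.

Each replacement preserves the multisets of left and right endpoints and strictly decreases the sum of squared lengths. So the process ends, with no strictly nested pair. The intervals can then be listed so that both endpoints are nonincreasing. The $l$-th interval is $[z_l,z_{l-n}]$, where $z$ is the sorted list of cut points. The means are nonincreasing in $l$, so
$$\mathbb E\max_CB_C=\sum_l\mu[z_l,z_{l-n}]\Big(1-\frac{z_l}{z_{l-n}}\Big)\prod_{k<l}\frac{z_k}{z_{k-n}}=W_\varphi(z).\qquad∎$$

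### B.2 Proof of Lemma 5

We set up two comparison facts, construct $\varphi$, and then maximize $\Psi$.

**Marked cells.** For now, let $\varphi\ge0$ be any bounded nondecreasing function, and put $\varphi(0-)=0$. A *marked cell* is a triple $C=(a,b,\sigma)$ with $0\le a\le b\le1$, $a<1$, $b>0$ and $\sigma\in\{0,1\}$, where $\sigma=1$ is allowed only if $b=1$. The mark $\sigma$ records the extra value at quantile $1$. Define
$$R_C(s)=\frac{\sigma+\int_a^b\varphi+as}{b}=\Big(1-\frac ab\Big)\mu(C)+\frac ab\,s .$$
Here the *mean* $\mu(C)$ is $(\sigma+\int_a^b\varphi)/(b-a)$, or $\varphi(a)$ if $a=b$. We order marked cells coordinatewise, and $\mu$ is nondecreasing in this order. A *chain* is a list $C_1\ge\dots\ge C_p$, and its *map* is $R_{C_1}\circ\dots\circ R_{C_p}$.

**Claim 11.** *If the map of a chain sends $\gamma$ to at most $\gamma$, so does the map of every suffix. If it sends $\gamma$ to at least $\gamma$, so does the map of every prefix.*

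*Proof.* If a suffix sends $\gamma$ above $\gamma$, one of its means exceeds $\gamma$. Then so do all earlier means, and the value stays above $\gamma$. If a prefix sends $\gamma$ below $\gamma$, one of its means is below $\gamma$. Then so are all later means. In the full map the prefix therefore receives an input of at most $\gamma$, and the result is below $\gamma$. ∎

**Claim 12.** *Let $C\le C'$ and $s\le s'$. Suppose $s\le\varphi(b)$ and $\varphi(a'-)\le s'$. Then $R_C(s)\le R_{C'}(s')$. The inequality is strict in each of these cases:*

- *(i) $\sigma<\sigma'$;*
- *(ii) $a>0$ and $s<s'$;*
- *(iii) $b<b'$ and $R_C(s)<\varphi(b)$.*

*Proof.* We have $\sigma/b\le\sigma'/b'$, strictly in case (i). The rest of $R_C(s)$ is the average over $[0,b]$ of the function $g$ equal to $s$ on $[0,a)$ and to $\varphi$ on $[a,b]$. Define $g'$ likewise on $[0,b']$. The hypotheses give $g'\ge g$ on $[0,b]$, strictly on $[0,a)$ in case (ii). They also give $g\le\varphi(b)$ everywhere and $g'\ge\varphi(b)$ on $[b,b']$. So the average of $g'$ is at least that of $g$, and is larger in cases (ii) and (iii). ∎

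**Windows.** A *window around $q$* is a chain $C_1,\dots,C_{n-1}$ with $a_j\le q\le b_j$ for all $j$. Its *values* are $s_n=\varphi(q)$ and $s_j=R_{C_j}(s_{j+1})$. It is *stable* if
$$\varphi(a_j-)\le s_{j+1}\le\varphi(q)\qquad(1\le j\le n-1).$$
Take two windows around the same point. Claim 12 and downward induction on $j$ give:

$$\text{if }C_j\le C_j'\text{ for all }j\text{ and the primed window is stable, then }s_j\le s_j'\text{ for all }j.\tag{3}$$

The hypothesis $s_{j+1}\le\varphi(b_j)$ holds in the induction because $s_{j+1}\le s'_{j+1}\le\varphi(q)$.

For $u\in(0,N+n]$ let $C(u)=(x(u),\,x(u-n),\,\mathbb I[u\le n])$ and $R_u=R_{C(u)}$. Each of these cells has $a<b$. For $t\in(0,N]$, let $\mathcal W(t)$ be the window $C(t+1),\dots,C(t+n-1)$ around $x(t)$.

**Claim 13.** *There is a bounded, nondecreasing, right-continuous $\varphi\ge0$ that vanishes on $[0,\xi)$ and has the following properties, where $V(t)=\varphi(x(t))$.*

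1. *For $t\in(0,N]$, the window $\mathcal W(t)$ is stable and has $s_1=V(t)$.*
2. *For $t\in(1,N]$, we have $V(t-1)>V(t)$.*

The identity $s_1=V(t)$ is an $n$-agent form of the mutual centering condition of [BNS07].

*Proof.* Any bounded nonincreasing $V\ge0$ on $(0,N]$ defines a function $\varphi$, with $\varphi=0$ on $[0,\xi)$ and $\varphi(1)=\sup V$. Put $V=0$ beyond $N$. Define
$$s_n(t)=V(t),\qquad s_j(t)=R_{t+j}(\hat s_{j+1}(t)),$$
where $\hat s_{j+1}(t)$ is $s_{j+1}(t)$ clipped to the interval $[V(t+j),V(t)]$. Let $\Gamma V=s_1$. The operator $\Gamma$ is order-preserving. The clipping supplies the hypotheses of Claim 12, so by downward induction every $s_j$ is nonincreasing in $t$.

*A fixed point exists.* Let $\bar V(t)=e^{\lambda(N+1)}-e^{\lambda t}$ for $\lambda>0$, with associated function $\bar\varphi$. We have $\Gamma\bar V(t)\le R_{t+1}(\bar V(t))$. So $\Gamma\bar V\le\bar V$ provided that, for all $t$,
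$$1+\int_{x(t+1)}^{x(t+1-n)}(\bar\varphi-\bar V(t))\le0 .$$
The integrand is at most $e^{\lambda t}$ everywhere. It is at most $-(e^{\lambda/2}-1)e^{\lambda t}$ on $[x(t+1),x(t+\frac12)]$ if $t+1\le N$, and on $[0,\xi)$ otherwise. By compactness, these intervals have length at least some $\kappa>0$. It thus suffices to choose $\lambda$ with $\kappa(e^{\lambda/2}-1)\ge2$. The nonincreasing functions between $0$ and $\bar V$ form a complete lattice, so Tarski's theorem gives $V=\Gamma V$.

*The upper clip is inactive.* Suppose $s_j(t)>V(t)$ for some $2\le j\le n-1$. Since $\hat s_{j+1}(t)\le V(t)$, the mean of $C(t+j)$ exceeds $V(t)$. Then so does the mean of $C(t+j-1)$, and $s_{j-1}(t)=R_{t+j-1}(V(t))>V(t)$. Repeating gives $s_1(t)>V(t)$, a contradiction.

*The lower clip is inactive.* We need $s_{j+1}(t)\ge V(t+j)$. This is clear if $j=n-1$ or $t+j>N$. Otherwise, compare the computations of $s_1(t+j)$ and $s_{j+1}(t)$. Both end by applying $R_{t+n-1},\dots,R_{t+j+1}$ in this order. The first enters this stretch with a value of at most $V(t+j)$, and the second enters with $V(t)$. Between maps they use the same lower clips, and the first has the smaller upper clip. Hence $V(t+j)=s_1(t+j)\le s_{j+1}(t)$. This proves property 1.

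*Regularity.* By property 1, $V(t)$ is the fixed point of the affine map $R_{t+1}\circ\dots\circ R_{t+n-1}$. This map has slope below $1$, and its coefficients are left-continuous in $t$. So $V$ is left-continuous and $\varphi$ is right-continuous. Also $V(t)\ge R_{t+1}(0)$, which is positive if $t\le1$, or if $t>1$ and $V(t-\frac12)>0$. By induction, $V>0$ on $(0,N]$.

*Property 2.* Suppose $V(t-1)=V(t)=c$. By left-continuity, we may increase $t$ to the last point where $V=c$. Property 1 at $t$ and Claim 11 give $R_{t+1}\circ\dots\circ R_{t+n-2}(c)\ge c$. Property 1 at $t-1$ then gives $R_t(c)\le c$, so $\mu(C(t))\le c$.

Since $\varphi\ge c$ on $C(t)$, this cell has $\sigma=0$ and $\varphi=c$ in its interior. Thus $C(t+1)$ has $\sigma=0$ and $\varphi\le c$ in its interior. Moreover, $\varphi<c$ on $[x(t+1),x(t))$, by the choice of $t$ and because $c>0$. So every mean in $\mathcal W(t)$ is below $c$, contradicting property 1. ∎

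**Maximizing $\Psi$.** Fix $\varphi$ from Claim 13. For a ladder $z$ and an index $k$ with $0<z_k<1$, the *window of $z$ at $k$* consists of the cells $(z_l,z_{l-n},\mathbb I[l\le n])$ for $l=k+1,\dots,k+n-1$. Let $H_k$ be its map.

In $\Psi$, the variable $z_k$ is a limit of integration in terms $k$ and $k+n$, and a factor of $\Pi_l$ for $k<l<k+n$. With $\gamma=\varphi(z_k\pm)$, the one-sided derivatives are therefore

$$\partial_k^\pm\Psi=(\Pi_{k+n}-\Pi_k)\gamma+\sum_{l=k+1}^{k+n-1}\frac{\Pi_l}{z_k}\Big(\mathbb I[l\le n]+\int_{z_l}^{z_{l-n}}\varphi\Big)=\Pi_k\,(H_k(\gamma)-\gamma).\tag{4}$$

Let $z$ maximize the continuous function $\Psi$ over ladders. Replacing each $z_k$, $1\le k\le N$, by $\max(z_k,\xi)$ changes no integral and decreases no $\Pi_l$. So we may assume that $z_k=x(t_k)$ with $t_k\in[0,N]$.

*Step 1: $z\ge x^0$.* Suppose instead that $d=\max_k(t_k-k)>0$. Let $k$ be the smallest index attaining $d$. Put $t=k+d\in(1,N]$ and $c=V(t)$. We have $z_l\ge x(l+d)$ for every integer $l$. So the window of $z$ at $k$ lies above $\mathcal W(t)$. Write $s'_j$ for the values of the former and $s_j$ for those of the latter.

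We first show that the upper window is stable. Since $z_{k-1}\ge x(t-1)>z_k$, the coordinate $z_k$ can be raised. By (4), $s'_1=H_k(c)\le c$. Claim 11 then gives $s'_j\le c$ for all $j$.

For the other half of stability, let $\gamma_l=\varphi(z_l-)$. We show that $H_l(\gamma_l)\ge\gamma_l$ for $k<l\le N$, by downward induction.

- If $z_l>z_{l+1}$, as is the case for $l=N$, then $z_l$ can be lowered and (4) gives the inequality.
- If $z_l=z_{l+1}$, then $\gamma_l=\gamma_{l+1}$. By induction and Claim 11, the chain of cells $l+2,\dots,l+n-1$ sends $\gamma_l$ to at least $\gamma_l$. Cell $l+1$ has mean at least $\gamma_l$, and the inequality follows.

Now let $k<l\le\min(N,k+n-1)$. By Claim 11, the chain of cells $l+1,\dots,k+n-1$ sends $\gamma_l$ to at least $\gamma_l$. As $c\ge\gamma_l$, we get $s'_{l-k+1}\ge\gamma_l$. For $l>N$ this holds because $\gamma_l=0$. So the upper window is stable, and (3) applies.

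We next show that the comparison is strict. Let $j\ge1$ be the least index with $t+j>n$. Then $j\le n-1$ because $t>1$.

- If $k+j\le n$, only the upper cell carries a mark. Case (i) of Claim 12 gives $s_j<s'_j$.
- Otherwise $1\le k+j-n<k$, so $z_{k+j-n}>x(t+j-n)$ by the choice of $k$. Claim 13 gives $s_j\le c<V(t-1)\le V(t+j-n)$. Case (iii) gives $s_j<s'_j$.

For $1\le i<j$ we have $t+i\le n\le N$, so $x(t+i)>0$. Case (ii) carries the strict inequality down to index $1$. Thus $c=s_1<s'_1\le c$, a contradiction.

*Step 2: $\Psi(z)\le\Psi(x^0)$.* For $U\in[0,N]$, define a ladder by $y_k(U)=\min(z_k,x(k-U))$ for $1\le k\le N$. Then $y(N)=z$, and $y(0)=x^0$ by Step 1. Each $y_k$ is Lipschitz and nondecreasing in $U$. The function $\Psi(y(U))$ is a polynomial in the $y_k$ and the $\int_0^{y_k}\varphi$, so it is Lipschitz too.

For almost every $U$, all the $y_k$ are differentiable, and each $k$ with $y_k'(U)\ne0$ satisfies two conditions. First, $y_k=x(t)$ with $t=k-U\in(0,N)$. Second, $\varphi$ is continuous at $y_k$, since $\varphi$ has only countably many jumps. The derivative of $\Psi(y(U))$ is then the sum of $y'_k\,\partial_k\Psi$ over these $k$.

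For each such $k$, the window of $y$ at $k$ lies below the stable window $\mathcal W(t)$. Indeed, $y_l\le x(l-U)$ and $\mathbb I[l\le n]\le\mathbb I[l-U\le n]$ for every integer $l$. By (3), (4) and Claim 13, $\partial_k\Psi\le0$. Hence $\Psi(y(U))$ is nonincreasing.

*Step 3: the value of $\Psi(x^0)$.* For $U\in[0,1)$, the window of $x^U$ at $k$ is exactly $\mathcal W(k-U)$. The same differentiation shows that $\Psi(x^U)$ is constant in $U$. So it equals its average over $U$, which is
$$\int_0^1\varphi h+\int_0^n\Pi(u)\,du=\rho\,\mathrm{OPT}(\varphi)+\rho n .$$
Here we used Lemma 2, the vanishing of $\varphi$ below $\xi$, and (1) at $t=0$. ∎

### B.3 Proof of Lemma 7

Fix a slot in epoch $r$. By Hoeffding's inequality, all its estimates are accurate to within $1/r$, except with probability $2r^2e^{-2r}$. Some trial starts with an item whose quantile is within $1/r$ of the target, except with probability $(1-1/r)^{r^2}\le e^{-r}$. If neither exception occurs, the slot locks on an item within $3/r$ of its target.

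Suppose this happens for all $N$ slots. In the ranking phase, the algorithm departs from the ideal rule with the same labeling and the same $U$ only if some owner's quantile falls between a target and the corresponding stored quantile. For each item, this has probability at most $3N/r$.

Epoch $r$ has length $L_r=r^6+O(r^5)$. Let $X_r\in[0,L_r]$ be its contribution to $v_i(A_j^T)$. The estimates above show that $\mathbb EX_r/L_r\to a_{ij}$. Different epochs use disjoint items and coins, so the $X_r$ are independent. For $\eta>0$, Hoeffding's inequality gives
$$\Pr\Big[\Big|\sum_{r\le K}(X_r-\mathbb EX_r)\Big|>\eta\sum_{r\le K}L_r\Big]\le2e^{-\Omega(\eta^2K)}.$$
The Borel–Cantelli lemma gives almost sure convergence along the ends of epochs. An unfinished epoch holds an $O(1/K)$ fraction of the items, so convergence holds along all $T$. ∎

## C Proofs Missing from Section 5

### C.1 Proof of Theorem 8

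Let $g$ satisfy (2), and put $f(t)=g(t/n)^{1/(n-1)}$. The average of a concave function over the points $w-j/n$, $1\le j\le n-1$, is at least its average over $[w-1+\frac1{2n},\,w-\frac1{2n}]$. That in turn is at least its average over $[w-1,w]$. Applying this to $\log g$ gives
$$\prod_{j=1}^{n-1}f(nw-j)\ge\exp\int_{w-1}^w\log g\qquad(0\le w\le m).$$
So $\mathcal Tf\ge\beta f^{n-1}$, and Lemma 1 gives $\rho_{n,m}\ge\beta_m$ for every $n$. The choice $g(\tau)=\max(1-\tau,0)$ shows that $\beta_m\ge1/e$.

Conversely, let $g_n(\tau)=x(n\tau)^{n-1}$, where $x$ is the solution for $n$ agents. Equation (1) reads
$$\rho_{n,m}\,g_n(\tau)=\int_\tau^{\tau+1}\Pi(nw)\,dw .$$
Hence the $g_n$ are $e$-Lipschitz. Pass to a subsequence along which $\rho_{n,m}$ tends to its upper limit $\beta$ and $g_n$ converges uniformly to some $g$. This $g$ is continuous, nonincreasing and log-concave, with $g(0)=1$.

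For $w>m$, we have $\Pi(nw)=0$ for large $n$. For $w<m$ with $g(w)>0$, Riemann sums give $\Pi(nw)\to\exp\int_{w-1}^w\log g$. The same limit holds, with value zero, if $w$ is beyond the first zero of $g$. By dominated convergence, $(\beta,g)$ satisfies (2) with equality. Thus $\limsup_n\rho_{n,m}\le\beta_m\le\inf_n\rho_{n,m}$. ∎

### C.2 Proof of Theorem 9

The lower bound is trivial for $m=1$. For $m\ge2$, take $g(\tau)=\cos^4(\delta\tau)$ on $[0,m]$. Its extension by $1$ dominates the same formula on $[-1,0]$. For $0\le w<m$, Jensen's inequality gives
$$\exp\int_{w-1}^w\log g\ \ge\ \Big(\int_{w-1}^w\sec^2(\delta\tau)\,d\tau\Big)^{-2}=\Big(\frac{\delta\cos(\delta w)\cos(\delta w-\delta)}{\sin\delta}\Big)^2 .$$
Put $\theta=\pi/2-\delta\tau$, so that $g(\tau)=\sin^4\theta$. The right side of (2) is at least $\delta I(\theta)/\sin^2\delta$, where
$$I(\theta)=\int_{\max(\theta-\delta,0)}^\theta\sin^2\alpha\,\sin^2(\alpha+\delta)\,d\alpha .$$
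We have $I(0)=0$ and
$$I'(\theta)\ge\sin^2\theta\,\big(\sin^2(\theta+\delta)-\sin^2(\theta-\delta)\big)=4\sin\delta\cos\delta\,\sin^3\theta\cos\theta .$$
So $I(\theta)\ge\sin\delta\cos\delta\,\sin^4\theta$, and (2) holds with $\beta=\delta\cot\delta$. Theorem 8 gives the lower bound.

For the upper bound, let $g(t)=\cos(2\eta(t+n)/n)$. This function is nonnegative, decreasing and concave on $[-n,N+n]$. Let $f=g^{1/(n-1)}$ on $[0,N]$, where it is positive. The extension of $f$ satisfies $f^{n-1}\le g$ on $[-n,N+n]$. The AM–GM inequality and concavity give
$$\prod_{j=1}^{n-1}f(u-j)\le\frac1{n-1}\sum_{j=1}^{n-1}g(u-j)\le g(u-n/2).$$
Integrating over $[t,t+n]$ yields $\mathcal Tf\le(\sin\eta/\eta)\,f^{n-1}$, and Lemma 1 applies.

Both bounds are $1-\Theta(1/m^2)$, so the statement about memory follows from Theorems 3 and 6. ∎
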